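\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\cred}{\mathrm{cr}}
\newcommand{\debt}{\mathrm{db}}
\newcommand{\Count}{\mathtt{Count}}
\newcommand{\demb}{d_{\mathsf{emb}}}

\title{Fixed-Size Transformers Can Find Near-Optimal Clusterings}
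\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can execute Lloyd's algorithm for $k$-means, and trained transformers often beat it. However, Lloyd's algorithm has no approximation guarantee, and the trained models are tied to one number of clusters $k$ and one dimension $d$. We construct a single randomized transformer block, with a constant number of layers and parameters and embedding size $O(d)$, that accepts any number $n$ of points, any $k$ and any $d$, and whose iterates converge in cost to the \emph{global} optimum. First, we prove that on every input whose cost exceeds $1+\eps$ times the optimum, one forward pass removes an expected fraction $c>0$ of the cost, where $c$ depends only on $\eps$ and $\min\{k,d\}$. In fixed dimension, a constant-factor solution therefore becomes a $(1+\eps)$-approximation after a number of passes independent of both $n$ and $k$. Next, we show that stagewise minimization of an unsupervised single-step loss learns a $(1+\eps)$-approximation algorithm, with no separation or tail assumptions on the data. The constant $c$ is extremely small, and the learning result concerns approximate empirical risk minimization rather than gradient descent.
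\end{abstract}

\section{Transformers Can Provably Outperform Lloyd's Algorithm}\label{sec:intro}

The most widely used formulation of clustering is Euclidean $k$-means. Given a multiset $X$ of $n\ge1$ points in $\R^d$, it asks for a list $C$ of $k$ centers that minimizes
\begin{equation}
\Ls(C)\triangleq\sum_{x\in X}\min_{z\in C}\|x-z\|^2 .
\end{equation}
The problem is NP-hard in the plane \citep{mahajan}, and NP-hard to approximate within some constant factor when both $k$ and $d$ are unbounded \citep{awasthi}. Lloyd's algorithm is attractive because each step is parallel and needs only the data and the current centers. But it can stop arbitrarily far from the optimum: take the four corners of a long thin rectangle, with two centers at the midpoints of the long sides.

Work on in-context learning asks which algorithms a transformer can run in its forward pass, and which of them it can learn \citep{garg}. For clustering, \citet{clarkson} built a layer of embedding size $\demb=d+k$ that performs one Lloyd step, and \citet{park} reduced the size to $d+\lceil\log_2k\rceil$. Both papers also train one layer on a single-step loss, apply it repeatedly, and observe better clusterings than Lloyd's. The accompanying theory \citep{park} concerns stationarity and the generalization gap, and does not compare the learned clusterings with optimal ones. The two main limitations named there are that each pair $(d,k)$ needs its own model, and that training fails on heavy-tailed data. This leaves a basic question. \emph{How well can one transformer of fixed size cluster, and is single-step training enough to reach that quality?}

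\paragraph{Contributions.}
\begin{itemize}
\item We present one transformer block, independent of $n$, $k$, $d$ and $\eps$, whose iterates approach $(1+\eps)$ times the optimal cost geometrically, on every data set and from every initialization (Theorem~\ref{thm:main}). The rate depends only on $\eps$ and $\min\{k,d\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient step has a rate that depends on $\eps$ alone.
\item We prove that stagewise single-step training learns a $(1+\eps)$-approximation algorithm on an arbitrary task distribution (Theorem~\ref{thm:learn}). In fixed dimension, the depth and the number of training tasks depend on $n$ and $k$ only through the quality of the initial centers.
\end{itemize}
The main case is fixed $d$ and unbounded $k$. There, known approximation schemes use a number of local search steps that grows with $k$, or a dynamic program over a tree of unbounded depth. Our insight is that a solution which is not near-optimal can be improved by a constant fraction using only a constant number of nearest-neighbor queries and group sums per point. These are the operations that attention provides.

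\paragraph{Notation.}
Let $[t]=\{1,\dots,t\}$ and $z_+=\max\{z,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\dist(y,S)$ for the distance from $y$ to a set $S$ (infinite if $S$ is empty), and $\OPT$ for the least cost of $k$ centers. Matrices are boldface. A \emph{geometric} random integer equals $s\ge1$ with probability $2^{-s}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Expressing a Globally Convergent Algorithm with One Block}\label{sec:express}

We keep the interface of \citet{park}. There is one token per point and one per center, attention is taken in the zero-temperature limit, and the input is embedded afresh at every step. We add feedforward layers, positional encodings for all tokens, and noise that is independent of the data.

\begin{definition}[Token embeddings]\label{def:emb}
The centers occupy positions $1,\dots,k$ and the points occupy positions $k+1,\dots,N$, where $N=n+k$. Token $i$ holds its location in $\R^d$, a flag equal to $1$ for centers and $0$ for points, the numbers $1,i,1/i$, the first basis vector $e_1\in\R^d$, noise, and zeros. The noise consists of $2d+O(1)$ uniform numbers in $[0,1]$ and $O(1)$ geometric integers with their reciprocals. All draws are independent.
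\end{definition}

\begin{definition}[Attention]
For tokens $\bm Z\in\R^{\demb\times N}$, let
\[
\mathcal A(\bm Z)=\bm V\bm Z\;\mathrm{avghardmax}\big((\bm K\bm Z)^\top\bm Q\bm Z\big),
\]
where $\mathrm{avghardmax}$ spreads unit weight evenly over the largest entries of each column. A head may mask the diagonal, so that no token attends to itself.
\end{definition}

\begin{definition}[Blocks]\label{def:block}
A layer applies attention and then a gated feedforward map \citep{shazeer}:
\[
\bm Z\gets\bm Z+\mathcal A(\bm Z),\qquad
\bm Z\gets\bm Z+\bm W_3\big(\relu(\bm W_1\bm Z)\odot\bm W_2\bm Z\big).
\]
A \emph{block} $F$ embeds $(X,C)$, applies a fixed sequence of layers, and outputs the first $d$ coordinates of the $k$ center tokens as $F(X,C)$. It is \emph{dimension-free} if its embeddings and hidden vectors consist of a fixed number of scalar registers and $\R^d$-valued registers, and each submatrix between two registers is a fixed multiple of $\bm I_d$, of an all-ones row or column, or of $1$. These multiples are its parameters.
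\end{definition}

Thus a dimension-free block has $\demb=O(d)$ and is specified by one finite list of numbers for all $n$, $k$ and $d$.

\begin{theorem}\label{thm:main}
There is a dimension-free block $F^\star$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $X$ and $C$, and all values of the noise, $\Ls(F^\star(X,C))\le\Ls(C)$.
\item For every $\eps\in(0,1]$ and $\kappa\ge1$ there is $c=c(\eps,\kappa)>0$ such that, for all $X$ and $C$ with $\min\{k,d\}\le\kappa$,
\[
\Ls(C)>(1+\eps)\OPT\quad\Longrightarrow\quad\E\,\Ls(F^\star(X,C))\le(1-c)\,\Ls(C).
\]
\end{enumerate}
Consequently, the iterates $C^{(t+1)}=F^\star(X,C^{(t)})$, with fresh noise at each step, satisfy
\begin{equation}\label{eq:rate}
\E\,\Ls(C^{(t)})\le(1+\eps)\OPT+(1-c)^t\,\Ls(C^{(0)}),
\end{equation}
and $\Ls(C^{(t)})\to\OPT$ almost surely.
\end{theorem}

From an $\alpha$-approximation, $\lceil c^{-1}\ln(\alpha/\eps)\rceil$ passes give expected cost at most $(1+2\eps)\OPT$. For fixed $d$ and $\eps$, this is constant depth from any constant-factor solution. It is depth of order $\log\log k$ from $k$-means++ seeds, whose expected ratio is at most $8(\ln k+2)$ \citep{arthur}. Nothing depends on the spread of the data. Some dependence on $\kappa$ is necessary: a polynomial-time step with a rate $c(\eps)$, started from a constant-factor solution, would give a randomized approximation scheme in all dimensions, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$ by \citet{awasthi}.

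The block computes four candidate solutions and returns the cheapest among them and its input. The first is a Lloyd step. The second rebuilds the centers from a random sample, which handles bounded $k$. The third moves many dispensable centers at once to badly served points. The fourth, the \emph{patch move}, handles what remains in bounded dimension. Tokens offer at random to close old centers and open new ones nearby, and nearby offers gather into patches. Each patch computes a lower bound on its own gain that remains valid whichever other patches are executed. A patch may change the number of centers, so patches from different parts of space then form random teams that do not increase it. All profitable teams are executed together.

The analysis rests on a parameter $m$, roughly the number of centers that can be deleted while increasing the cost by a constant factor. If Lloyd's step gains little, some near-optimal solution differs from the current one in a number of centers at most proportional to $m$. If the third move also gains little, we cut this difference into groups of bounded size, and show that a constant times $m$ of them each gain a constant times $\Ls(C)/m$. Each such group is proposed with constant probability, and the gains add up. Appendix~\ref{app:block} describes the block, and Appendices~\ref{app:main} and~\ref{app:dim} prove the theorem.

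\section{Learning Global Convergence from a Single-Step Loss}\label{sec:learn}

Theorem~\ref{thm:main} says that no distribution of poor solutions can stall every block. Training on a single-step loss can therefore always make progress, provided that it sees the centers produced by the earlier steps.

Let $\mathcal D$ be a distribution of tasks $(X,C)$, in which $n$ and $k$ may vary, and let $\mathcal H$ be a finite class of blocks containing $F^\star$. For example, $\mathcal H$ may consist of all blocks with the shape of $F^\star$ whose weights lie in a suitable set of $2^b$ values. Then $\ln|\mathcal H|=O(bd^2)$ for dense matrices and $\ln|\mathcal H|=O(b)$ for dimension-free ones. Whenever a block is applied, we keep the cheaper of its input and its output. Its \emph{relative gain} on a task is
\[
\big(1-\Ls(F(X,C))/\Ls(C)\big)_+\in[0,1],
\]
which needs no labels and no knowledge of $\OPT$. At stage $t=1,\dots,T$, training does the following:
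\begin{enumerate}
\item Draw $n_{\mathrm{tr}}$ fresh tasks from $\mathcal D$, and update their centers with $F_1,\dots,F_{t-1}$.
\item Draw fresh noise for each task, and choose any $F_t\in\mathcal H$ whose average relative gain on these tasks is at least half of the largest in $\mathcal H$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Let $\eps,\delta\in(0,1)$. Suppose that tasks from $\mathcal D$ have $\min\{k,d\}\le\kappa$ and $\OPT>0$, and that $\E\ln(\Ls(C)/\OPT)\le\Lambda$ for some $\Lambda>0$. With $c=c(\eps,\kappa)$, let
\[
T\ge\frac{4\Lambda}{c\delta},\qquad n_{\mathrm{tr}}\ge\frac{32}{c^2\delta^2}\ln\frac{2T|\mathcal H|}{\delta}.
\]
With probability at least $1-\delta$ over training, the learned sequence $F_1,\dots,F_T$ returns a $(1+\eps)$-approximation on a new task from $\mathcal D$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. With $k$-means++ seeds, Jensen's inequality allows $\Lambda=\E\ln(8(\ln k+2))$ for any distribution of data sets, including the Cauchy mixtures of \citet{park}. For fixed $d$ and $b$, exhaustive search over $\mathcal H$ uses a number of arithmetic operations polynomial in $n+k$ per training task, with a very large constant.

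\section{Discussion}\label{sec:discussion}

The closest results on transformers are the emulations of Lloyd's algorithm \citep{clarkson,park}, and of EM for Gaussian mixtures \citep{he}. They inherit the guarantees of the emulated method. Another route is to simulate massively parallel algorithms \citep{sanford}, such as the constant-round, constant-factor algorithm of \citet{czumaj}, which also works in high dimension. That simulation uses width polynomial in $n$ and unrestricted tokenwise functions, so it does not give one finite model for all input sizes. Our tokens hold $O(d)$ numbers, and this is what makes $\mathcal H$ independent of $n$ and $k$.

In fixed dimension, local search with swaps of bounded size is an approximation scheme \citep{ckm,frs}. One swap can in general remove only a fraction of order $1/k$ of the cost, and the fast implementation of \citet{cohenaddad} takes order $k$ steps. Near-linear time schemes use dynamic programming on a quadtree \citep{cfs,ckss}, with a far better dependence on $\eps$ than ours. We borrow several ideas from these papers: deleting a few optimal centers to make room, keeping the current centers that a random partition cuts badly, and measuring each center by its distance to the other solution. Setting aside closely matched pairs of centers appears in \citet{ckm} and \citet{fichtenberger}. We also use exponential grids \citep{harpeled} and randomly shifted grids \citep{arora}. To our knowledge, the patch move and the contraction of a single step at a rate independent of $k$ are new.

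Our third move is a parallel relative of the local search of \citet{lattanzi}. The case of bounded $k$ adapts known sampling arguments \citep{inaba,bhattacharya,goyal}, and there we claim only the implementation within the same block. Averaging hard attention with the encodings $i$ and $1/i$ follows \citet{perez}.

\paragraph{Conclusion.}
One transformer block of fixed size, applied repeatedly, is an approximation scheme for $k$-means whenever $k$ or $d$ is bounded (Theorem~\ref{thm:main}). The unsupervised single-step loss carries enough information to learn such a scheme (Theorem~\ref{thm:learn}). We do not show that gradient descent finds one, and our constants are far from practical; see Appendix~\ref{app:limits}.

\appendix

\section{Limitations}\label{app:limits}

\begin{itemize}
\item The rate $c$ is astronomically small. The theorem identifies what the rate depends on; it does not describe a practical algorithm, and we report no experiments.
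\item Like the earlier expressivity results, ours uses zero-temperature attention and exact real arithmetic. The block is larger than the attention-only layer of \citet{park}, and it uses noise and a diagonal mask. We do not claim that their trained models execute our algorithm.
\item Theorem~\ref{thm:learn} needs an optimizer that attains half of the best empirical gain, and its guarantee is in-distribution. Whether gradient descent meets this condition remains open.
\end{itemize}

\section{A Constant Number of Layers Can Execute the Iteration}\label{app:block}

\subsection{The iteration}

All random choices below are independent. A \emph{shared} variable is drawn once for all tokens, and \emph{first} means smallest position.

The iteration begins by removing ties. It draws a shared uniform $\xi\in[0,1]$ and moves each center along $e_1$ by its own uniform amount in $[0,\xi\min\{1,\Ls(C)/n\}]$. Call the result $A$. Since $\min\{1,z\}\le\sqrt z$, Minkowski's inequality gives
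\begin{equation}\label{eq:jitter}
\big|\sqrt{\Ls(A)}-\sqrt{\Ls(C)}\big|\le\xi\sqrt{\Ls(C)}.
\end{equation}
If $\Ls(C)>0$, then almost surely $A$ is \emph{generic} in the following sense. Its centers are distinct and none is a data point. Each $x\in X$ has a unique nearest center $a(x)$. For $k\ge2$, each center $a$ has a unique nearest other center, its \emph{neighbor}, at distance $\rho(a)$. We write
\[
r(y)=\dist(y,A),\quad X_a=\{x\in X:a(x)=a\},\quad \phi(S)=\sum_{x\in X\cap S}r(x)^2,\quad \phi=\Ls(A),\quad \ell_a=|X_a|\,\rho(a)^2 .
\]
The number $\ell_a$ is a proxy for the cost of deleting $a$. For $\beta\in(0,1]$, the subroutine $\Count(\beta)$ draws a uniform $U_a\in[0,1]$ for each center and returns
\[
\min\{k,\lfloor1/U\rfloor\},\qquad\text{where }U=\min\big(\{1\}\cup\{U_a:\ell_a\le\beta\phi U_a\}\big).
\]
The iteration applies each of the next four moves to $A$, and outputs the cheapest among $C$ and the four results.

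\paragraph{Lloyd move.} Each center $a$ with $X_a\ne\emptyset$ moves to the mean of $X_a$.

\paragraph{Resampling move.} Draw a shared geometric $s$. Each point $x$ takes part with probability
\[
q_x=\tfrac14\big(r(x)^2/\phi+1/|X_{a(x)}|\big).
\]
A participant draws a uniform index in $[k]$ and two weights $\omega,\omega'$, each a geometric integer minus one. Center $j$ moves to $\frac1s\sum(\omega x+\omega'a(x))$, summed over the participants with index $j$.

\paragraph{Swap move.} Let $\beta$ be the reciprocal of a shared geometric integer, and let $t=\Count(\beta)$. Each center flips a fair coin. It is \emph{eligible} if it has heads, its neighbor has tails, and $t\ell_a\le\beta\phi$. Each point is \emph{drawn} with probability $\frac12\min\{1,t\,r(x)^2/\phi\}$. Each eligible center and each drawn point chooses a uniform bucket in $[t]$. In every bucket that has both, the first center moves to the first point.

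\paragraph{Patch move.} Draw shared geometric integers $s_1,s_2,s_3$, and let $M=\Count(1)$.
\begin{enumerate}[label=P\arabic*.]
\item \emph{Scales.} A point has scale $\sigma_x=\|x-a(x)\|_1$, and is marked with probability $r(x)^2/(2\phi(X_{a(x)}))$. A center has scale $\sigma_a=\|y-a\|_1$. Here $y$ is the first marked point of $X_a$ if that point exists and is closer than $\rho(a)$, and $y$ is the neighbor of $a$ otherwise.
\item \emph{Offers.} Each center, with probability $1/2$, offers to \emph{close}; a further fair coin decides whether this offer also opens a new center, called a \emph{site}. Each point, with probability $p_x=\frac12\min\{1,Mr(x)^2/\phi\}$, offers to open a site. An offering token at $z$ draws its site (if any) and a \emph{probe} independently and uniformly from $z+s_1\sigma_z[-1,1]^d$.
\item \emph{Patches.} Each offer flips a fair coin. On heads, if its probe is within $\rho(a)/3$ of a center $a$, it joins the patch named after $a$. Otherwise it forms a patch alone. For a patch $\pi$, let $\net(\pi)$ be its number of sites minus its number of closing centers.
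\item \emph{Gains.} Let $e(a)=0$ if $a$ makes no offer, and otherwise let $e(a)$ be the distance from $a$ to the sites of the patch containing its offer. Each point $x$ gives the \emph{credit} $(r(x)^2-\|x-y\|^2)_+$ to the patch of the nearest offered site $y$, if there is one. If $a(x)$ offers to close in a patch $\pi$, then $x$ charges $\pi$ the \emph{debit} $(u(x)-r(x)^2)_+$, where
\begin{equation}\label{eq:u}
u(x)=\min\Big\{\dist(x,\text{sites of }\pi)^2,\ \ (1+1/s_2)\min_{a\in A}\big(\|x-a\|^2+s_2\,e(a)^2\big)\Big\}.
\end{equation}
The \emph{gain} $g(\pi)$ is the sum of its credits minus the sum of its debits.
\item \emph{Teams.} Each patch draws a uniform bucket in $[M]$, a \emph{bid} $w$ that is the difference of two geometric integers, and a geometric integer $i$. It is admitted if it has at most $s_3$ offers, $|w|\le s_3^2$, $i\le s_3$, and $g(\pi)\ge w\phi/(s_3M)$. Its \emph{type} is $(\net(\pi),w,i)$. In each bucket, the first admitted patch of each type flips a fair coin. Those with heads form the \emph{team} of the bucket.
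\item \emph{Execution.} Each site and each closing center of a team draws a geometric ticket. A closing center picks the first site of its team with the same ticket, if there is one. The team is \emph{executed} if its total gain is positive and all its sites are picked. Its closing centers that picked a site then move there. All other centers stay.
\end{enumerate}

\begin{lemma}[gains add up]\label{lem:cert}
The result of the patch move has cost at most $\phi-\sum_\pi g(\pi)$, where the sum is over the patches of executed teams.
\end{lemma}
\begin{proof}
The result contains every site of an executed patch, and every center that no executed patch closes. So it has a center within $e(a)$ of each $a\in A$. Fix $x$, and count only its credit and debit to executed patches. If this credit is positive, the new cost of $x$ is at most $r(x)^2$ minus the credit. Otherwise, if no executed patch closes $a(x)$, the new cost is at most $r(x)^2$. In the remaining case it is at most $u(x)$, because $(z+z')^2\le(1+1/s_2)(z^2+s_2z'^2)$. Thus it is always at most $r(x)^2$ minus the credit plus the debit. Sum over $x$.
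\end{proof}

\subsection{The implementation}

\begin{lemma}\label{lem:compile}
There is a dimension-free block that never increases the cost, and that almost surely executes the iteration when $\Ls(C)>0$. For $k=1$ the last two candidates are arbitrary.
\end{lemma}
\begin{proof}
We implement three kinds of instruction. Each takes $O(1)$ layers and writes to fresh zero registers.

\emph{Tokenwise arithmetic.} Using the constant register and $zz'=\relu(z)z'-\relu(-z)z'$, feedforward layers compute linear combinations, products, $\relu$, inner products and $\ell_1$ norms. A head with score $z\cdot\mathrm{flag}$ and value $\mathrm{flag}$ returns $1$, $k/N$ or $0$ according as the query $z$ is positive, zero or negative. Subtracting the result for $-z$ gives the sign of $z$. This provides exact comparisons and conditional assignments. A head with constant scores gives global means. The mean position is $(N+1)/2$, so we also obtain $N$ and global sums.

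\emph{Lookups.} Suppose each token has a query $(l,y)$ and a key $(l',y',h)$, where the labels $l,l'$ are integer vectors of fixed length and $h\ge0$. Compute the global sum $\Xi=1+\sum(2\|y\|^2+2\|y'\|^2+h)$, and use the score
\[
-\,\Xi\,\|l-l'\|^2-\big(\|y-y'\|^2+h\big).
\]
After expanding the squares, this is an inner product of tokenwise features. The bracket lies in $[0,\Xi)$. So if some key has label $l$, the maximizers are exactly those keys with label $l$ that minimize the bracket. All maximizers share the values of $\|l-l'\|^2$ and of the bracket, and the query recovers both from the averaged key features. It thus learns whether a matching key exists, and the minimum value, even when there are ties. If the maximizer is unique, the query can copy its registers. Taking $y=y'=0$ and $h$ equal to the position finds the first token with a given label. A key is excluded by giving it an unused label, and a token excludes itself with the diagonal mask.

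\emph{Sums over a label.} A lookup with $y=y'=0$ and $h=0$ returns means over all tokens with a given label. The mean of the indicator of being first is the reciprocal of their number. A lookup of this reciprocal among the keys $1/i$ returns the number itself, and multiplication gives sums.

The iteration is a fixed finite program in these instructions. Shared variables are copied from reserved noise coordinates of token $1$. Tests involving ratios are cross-multiplied, and Euclidean distances are needed only through their squares. $\Count$ returns the number of $j\in[k]$ with $jU\le1$. A uniform element of $[t]$, for $t\le k$, is the position nearest to $tU'+1/2$ for a uniform $U'\in[0,1]$. A patch is labeled by the position of the center it is named after, or by $N$ plus the position of its only token, and is stored at its first token. Infinite values are represented by flags. The identity of a nearest object is needed only for the nearest center to a point, probe or center, and for the nearest site to a point. These are almost surely unique. Finally, the cost of any candidate is a sum of minimum values, so it is computed exactly in all cases. Hence the output never costs more than $C$.
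\end{proof}

\section{One Step Contracts the Cost}\label{app:main}

The \emph{improvement} of a move is $(\phi-\Ls(\text{its result}))_+$.

\begin{proposition}\label{prop:core}
Let $\eps\in(0,1)$, and let $A$ be generic with $\OPT\le(1-\eps)\phi$.
\begin{enumerate}[label=(\alph*)]
\item The resampling move has expected improvement at least $c_1(\eps,k)\,\phi$.
\item One of the other three moves has expected improvement at least $c_2(\eps,d)\,\phi$.
\end{enumerate}
Here $c_1$ and $c_2$ are positive and depend only on the indicated arguments.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the block of Lemma~\ref{lem:compile}, which gives (i). Let $c_0$ be the least of $c_1(\eps/3,j)$ and $c_2(\eps/3,j)$ over $j\le\kappa$, and let $\xi_0=\min\{\eps/16,c_0/6\}$. Suppose that $\Ls(C)>(1+\eps)\OPT$, and condition on $\xi\le\xi_0$ and on $A$. By \eqref{eq:jitter}, $\phi\ge(1+\eps/2)\OPT$, so $\OPT\le(1-\eps/3)\phi$. The Lloyd move costs at most $\phi$, so by Proposition~\ref{prop:core} the output has expected cost at most
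\[
(1-c_0)\phi\le(1-c_0)(1+\xi_0)^2\Ls(C)\le(1-c_0/2)\Ls(C).
\]
Together with (i), this gives (ii) with $c=\xi_0c_0/2$. For every $C$, (i) and (ii) imply
\[
\E\,\Ls(F^\star(X,C))\le(1-c)\Ls(C)+c(1+\eps)\OPT,
\]
and \eqref{eq:rate} follows by induction. The costs decrease to a limit that is at least $\OPT$. Its mean is at most $(1+\eps)\OPT$ for every $\eps$, so it equals $\OPT$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(a)]
Let $Y_j$ be the nonempty clusters of an optimal partition, with means $\mu_j$, and let $j(x)$ be the index of the cluster of $x$. Put $\eta=\eps/(8k)$ and $s=\lceil32/\eps\rceil$. Call $x$ \emph{far} if $r(x)^2\ge\eta\phi/|Y_{j(x)}|$. Let $y(x)=x$ for far points and $y(x)=a(x)$ for the others.

In an ideal experiment, draw $s$ independent uniform points from each $Y_j$, and let $\hat\mu_j$ be the average of their values $y(x)$. These centers cost at most $\OPT+\sum_j|Y_j|\,\|\hat\mu_j-\mu_j\|^2$. Splitting into bias and variance, the last sum has mean at most
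\[
k\eta\phi+\frac1s\sum_x\|y(x)-\mu_{j(x)}\|^2\le\frac{\eps\phi}8+\frac{4\phi}s\le\frac{\eps\phi}4 .
\]
So with probability at least $1/2$ the cost is at most $(1-\eps/2)\phi$.

The $\hat\mu_j$ are determined by a \emph{record}: the number $\omega_x$ of draws of each far point $x$, and the number $\omega'_{ja}$ of other draws from $Y_j\cap X_a$. Let $S=\{x:\omega_x>0\}$, so $|S|\le sk$. A far point has $q_x\ge\eta/(4|Y_{j(x)}|)$, so the record has probability at most
\begin{equation}\label{eq:record}
\prod_{x\in S}\frac{s}{|Y_{j(x)}|}\le(4s/\eta)^{sk}\prod_{x\in S}q_x .
\end{equation}
Say that the move \emph{reproduces} the record if all of the following hold. Its shared integer is $s$. Each $x\in S$ takes part with index $j(x)$ and $\omega=\omega_x$. All other participants have $\omega=0$. For all $j$ and $a$, the weights $\omega'$ of the participants from $X_a$ with index $j$ sum to $\omega'_{ja}$. The move then outputs the $\hat\mu_j$, and these events are disjoint for different records.

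Let $n_a\le k$ count the indices $j$ with $\omega'_{ja}>0$ and $S\cap Y_j\cap X_a=\emptyset$. Then $|X_a\setminus S|\ge n_a$. To reproduce the record, it suffices that the participants are $S$ and any $n_a$ further points of each $X_a$, and that the shared integer and their indices and weights take prescribed values, with weights at most $s$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, such a set of participants has probability at least
\[
4^{-\sum_xq_x}\prod_{x\in S}q_x\prod_{a:\,n_a\ge1}\binom{|X_a\setminus S|}{n_a}(4|X_a|)^{-n_a}.
\]
Here $\sum_xq_x\le k$, and $|X_a\setminus S|\ge|X_a|/(sk+1)$ when $n_a\ge1$. There are at most $sk+k^2$ participants. So the record is reproduced with probability at least a positive function of $(\eps,k)$ times \eqref{eq:record}. Sum over the records of cost at most $(1-\eps/2)\phi$.
\end{proof}

\section{A Rate Independent of the Number of Clusters}\label{app:dim}

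This appendix proves Proposition~\ref{prop:core}(b). The Lloyd move is optimal for $k=1$, so let $k\ge2$. Fix $\theta=\theta(\eps)$, the reciprocal of an integer, with $\theta/\eps$ below a sufficiently small absolute constant. We write $f\lesssim f'$ if $f$ is at most $f'$ times a positive constant depending only on $\eps$ and $d$, and $f\asymp f'$ if $f\lesssim f'\lesssim f$. \emph{Bounded} means $\lesssim1$. We must find a move with expected improvement $\gtrsim\phi$.

For each integer $i$, fix a partition of $\R^d$ into grid cubes of diameter $\theta2^i$. A \emph{cell} is a nonempty intersection of such a cube with $\{y:2^i\le r(y)<2^{i+1}\}$. The cells partition $\R^d\setminus A$, and the cell of $y$ has diameter at most $\theta r(y)$. For $o\notin A$, define
\[
\Nb(o)=\{y:\|y-o\|\le2r(o)/\theta,\ \ r(y)\ge\theta r(o)/2\}.
\]
Since $r$ is $1$-Lipschitz, $r(y)\asymp r(o)$ for $y\in\Nb(o)$. Hence
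\begin{equation}\label{eq:cells}
\text{each set }\Nb(o),\text{ and each set }\{o:y\in\Nb(o)\},\text{ meets a bounded number of cells.}
\end{equation}

\subsection{Dispensable centers and the swap move}

Let $m_\beta$ be the largest $t\in\{0,\dots,k\}$ such that at least $t$ centers satisfy $t\ell_a\le\beta\phi$. Put
\[
m=\max\{1,m_1\},\qquad\lambda=\phi/m .
\]
Let $\nu\ge1$ be the least number of cells whose union $W$ has $\phi(W)\ge\eps\phi/4$.

\begin{lemma}\label{lem:count}
Let $\beta\in(0,1]$ and $m'=\max\{1,m_\beta\}$.
\begin{enumerate}[label=(\alph*)]
\item $\Count(\beta)\in[m'/3,m']$ with probability at least $1/10$.
\item $m_\beta+1\ge\beta m$.
\item A set of centers with $\sum\ell_a\le h\phi$ has at most $(1+2h)m$ members.
\item A set of centers with $\sum\ell_a\le\beta\phi/2$ has at most $2m_\beta$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ consist of $m'$ centers with the smallest $\ell_a$. By maximality of $m_\beta$, every other center has $\ell_a>\beta\phi/(m'+1)$. With $\beta=1$, this bounds the set in (c) by $m+h(m+1)$.

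For (a), centers outside $S$ contribute only values above $1/(m'+1)$ to the minimum defining $U$. If $m'=1$, it suffices that $U_a>1/2$ on $S$. Otherwise it suffices that $U_a\ge1/m'$ for all $a\in S$ and $U_a\le2/m'$ for some $a\in S$, since then $1/(m'+1)<U\le2/m'$. This has probability $(1-1/m')^{m'}-(1-2/m')^{m'}\ge1/4-e^{-2}>1/10$.

Part (b) follows from $m_\beta\ge\lfloor\beta m_1\rfloor$. If the set in (d) has $t\ge1$ members, then at least $\lceil t/2\rceil$ of them have $\ell_a\le\beta\phi/t$, so $m_\beta\ge t/2$.
\end{proof}

\begin{lemma}[swap move]\label{lem:swap}
For every $Q\ge1$ there are $\beta=\beta(\eps,Q)\in(0,1]$ and $c'=c'(\eps,Q)>0$ such that, if $\nu\le Qm_\beta$, the swap move has expected improvement at least $c'\phi$.
\end{lemma}
\begin{proof}
Let $\beta$ be the reciprocal of an integer chosen below. Condition on the move drawing this $\beta$ and a value $t\in[m_\beta/3,m_\beta]$, which has probability at least $2^{-1/\beta}/10$.

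At most $t$ centers move, their values $\ell_a$ sum to at most $\beta\phi$, and their neighbors stay. The new distance of $x$ is therefore at most $\tilde r(x)$, defined as $r(x)+\rho(a(x))$ if $a(x)$ moves and $r(x)$ otherwise. By Minkowski's inequality, $\sum\tilde r(x)^2\le(1+3\sqrt\beta)\phi$. If a center moves into a cell $W$, each $x\in W$ costs at most $\theta^2r(x)^2$. This saves at least $\phi(W)/2$ relative to that bound.

Fix $t$ centers with $t\ell_a\le\beta\phi$. The number $J$ of them that are eligible has mean $t/4$. So a given bucket receives an eligible center with probability at least $\E[1-(1-1/t)^J]\ge\E J/(2t)=1/8$. Some point of $W$ is drawn with probability at least $\frac14\min\{1,t\phi(W)/\phi\}$; consider the bucket of the first such point. The expected number of drawn points is at most $t/2$, so with probability at least $1/2$ no point outside $W$ enters this bucket. By independence, $W$ receives a center with probability at least $\frac1{64}\min\{1,t\phi(W)/\phi\}$.

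Among the cells defining $\nu$, those with $\phi(W)\ge\eps\phi/(8\nu)$ carry cost at least $\eps\phi/8$. Each has $t\phi(W)/\phi\ge\eps/(24Q)$. The expected saving is thus $\Omega(\eps^2/Q)\phi$. Choose $\beta$ so that $3\sqrt\beta\phi$ is at most half of this.
\end{proof}

Apply Lemma~\ref{lem:swap} with $Q=1$. Either we are done, or $\nu\ge m_\beta+1$. By Lemma~\ref{lem:count}(b), we may therefore assume
\begin{equation}\label{eq:spread}
\nu\gtrsim m .
\end{equation}
The Lloyd move improves the cost by at least $\sum_a\Delta_a$, where $\Delta_a=\phi(X_a)-\min_z\sum_{x\in X_a}\|x-z\|^2$. So we may also assume $\sum_a\Delta_a\le\theta\phi$.

\subsection{A near-optimal solution that changes few centers}

\begin{lemma}\label{lem:compare}
There is a finite set $B\subset\R^d$ such that, with $R=A\setminus B$, $I=B\setminus A$ and $D(a)=\dist(a,B)$:
\begin{enumerate}[label=(\alph*)]
\item $\Ls(B)\le\OPT+O(\theta)\phi\le\phi$.
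\item $|I|+\lfloor\theta m\rfloor\le|R|\le Km$, where $K=2+1600/\theta^2$.
\item Each cell contains at most one element of $I$.
\item For each $a\in R$, either $D(a)\ge\theta\rho(a)/20$, or there is $S_a\subseteq X_a$ with $\phi(S_a)>\theta\phi(X_a)$ whose points satisfy $r(x)<\rho(a)$ and $r(x)\asymp D(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We modify an optimal set $B_0$ of exactly $k$ distinct centers in three steps.

\emph{Making room.} Skip this step if $\lfloor\theta m\rfloor=0$. Otherwise $m=m_1$, and $m$ centers have $\ell_a\le\phi/m$. Flipping fair coins shows that some subset of at least $m/4$ of them contains the neighbor of none of its members. Deleting this subset from $A$ leaves a set $A'$ with $\Ls(A')\le4\phi$. For each element of $A'$, protect a nearest element of $B_0$. At least $m/4$ elements of $B_0$ are unprotected. Every $x$ is within $2\dist(x,A')+\dist(x,B_0)$ of a protected element, and the squares of these bounds sum to at most $34\phi$. By averaging, we can delete $\lfloor\theta m\rfloor$ unprotected elements at an extra cost of at most $4\theta\cdot34\phi$.

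\emph{Rounding.} Move each remaining center $o\notin A$ to a fixed representative of its cell, and merge duplicates. The distance from any $x$ to $o$ changes by at most $\theta r(o)\le\theta(r(x)+\|x-o\|)$. The result $B_1$ thus has cost at most $\OPT+O(\theta)\phi\le\phi$ and at most $k-\lfloor\theta m\rfloor$ elements.

\emph{Restoring current centers.} For $a\in A$, let $b_1(a)$ be a nearest element of $B_1$, at distance $D_1(a)$. Call $a$ \emph{close} if $D_1(a)\le\theta\rho(a)/10$. The \emph{core} of a close center consists of the data points within $D_1(a)/\theta$ of it, and is contained in $X_a$. Let $S_a$ be the set of core points with $r(x)>D_1(a)/2$. Let $V_a$ be the open ball of radius $\rho(a)/2$ around $a$. These balls are disjoint, so distinct close centers have distinct $b_1(a)$. Obtain $B$ from $B_1$ by replacing $b_1(a)$ with $a$ for each close $a$ such that
\[
\text{(I)}\ \ \phi(S_a)\le\theta\phi(X_a)\qquad\text{or}\qquad\text{(II)}\ \ |B_1\cap V_a|=1 .
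\]
Send the points served by a replaced $b_1(a)$ to $a$. For a point outside the core, $D_1(a)\le\theta\|x-a\|$, so its cost grows by a factor $1+O(\theta)$. In case (I), core points outside $S_a$ lose nothing, and those in $S_a$ lose at most $\theta\phi(X_a)$ in total. In case (II), $b_1(a)$ serves the whole core, and the loss on the core equals
\[
\sum_{x\in X_a}\big(r(x)^2-\|x-b_1(a)\|^2\big)+\sum_{x\in X_a\setminus\text{core}}\big(\|x-b_1(a)\|^2-r(x)^2\big)\le\Delta_a+3\theta\phi(X_a).
\]
This proves (a), and (c) holds by the rounding.

Let $t$ be the number of centers that are not close. For such a center $a$ and $x\in X_a$, we have $\theta\rho(a)/10<r(x)+\dist(x,B_1)$. So their values $\ell_a$ sum to at most $400\phi/\theta^2$, and $t\le Km/2$ by Lemma~\ref{lem:count}(c). Each of the $k-t$ close centers has an element of $B_1$ in its ball $V_a$, and has at least two if it was not restored. As $|B_1|\le k$, at most $t$ close centers were not restored. Hence $|R|\le2t\le Km$. The other inequality in (b) follows from $|B|\le k-\lfloor\theta m\rfloor$.

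Finally, let $a\in R$. Restoring a center $a'\ne a$ moves one element to $a'$ over a distance of at most $\theta\|a-a'\|/10$. So $D(a)\in[D_1(a)/2,2D_1(a)]$. The first alternative of (d) holds if $a$ is not close. The second holds if $a$ is close, because (I) failed.
\end{proof}

Let $b(a)$ and $o(x)$ be nearest elements of $B$ to $a$ and to $x$. When the point $x$ is clear, we abbreviate
\[
r=r(x),\qquad r'=\|x-o(x)\|,\qquad v=r+r'.
\]
Then $\sum_xv^2\le4\phi$, $D(a(x))\le v$ and $r(o(x))\le v$. The points that can propose $o\in I$ are
\[
Z_o=\{x\in X:\ o(x)=o,\ \ r\ge\theta r',\ \ r(o)\ge\theta v\}\subseteq\Nb(o).
\]
Call $o$ \emph{supported} if $\phi(Z_o)\ge\theta^2\lambda/K$, and let $Z^-$ be the union of the sets $Z_o$ over unsupported $o$. Then $\phi(Z^-)\le\theta^2\phi$.

Call $x$ a \emph{gainer} if $x\notin Z^-$ and $r'\le(1-3\theta)r$. For a gainer, $r(o(x))\ge r-r'\ge3\theta r\ge\theta v$. Hence $o(x)\in I$, $x\in Z_{o(x)}$, and $o(x)$ is supported. Define the \emph{nominal credit} of a gainer, and the \emph{nominal debit} of any point, by
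\[
\cred(x)=r^2-(r'+2\theta r)^2,\qquad
\debt(x)=(r'^2-r^2)_++K_0\theta v^2+K_0\,rv\,\mathbf 1[x\in Z^-].
\]
Here $K_0$ is an absolute constant, large enough for Lemma~\ref{lem:value} below. A non-gainer outside $Z^-$ has $r^2-r'^2\le6\theta r^2$, and $\sum_{x\in Z^-}rv\le2\theta\phi$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:nominal}
\sum_{\text{gainers}}\cred(x)-\sum_{x\in X}\debt(x)\ \ge\ \phi-\Ls(B)-O(\theta)\phi\ \ge\ \frac{\eps\phi}2,
\qquad\quad\sum_{x\in X}\debt(x)\le2\phi .
\end{equation}

\subsection{Cutting the difference into bounded groups}

We \emph{pin} two kinds of centers of $R$, meaning that we give up on closing them.

\emph{Centers far from $B$ relative to their neighbor.} By \eqref{eq:nominal}, the gainers carry cost at least $\eps\phi/2$, and they lie in $\bigcup_{o\in I}\Nb(o)$. By \eqref{eq:cells}, $\nu\le K_1m$ for a bounded $K_1\ge1$. Apply Lemma~\ref{lem:swap} with $Q=4K_1/\theta$. Either we are done, or the resulting $\beta$ satisfies $m_\beta<\theta m/4$, as we now assume. Put $K_2=\sqrt{8/\beta}$, and pin each $a$ with $D(a)>K_2\rho(a)$. These centers have $\sum\ell_a\le\sum_xv^2/K_2^2\le\beta\phi/2$. By Lemma~\ref{lem:count}(d), there are at most $\theta m/2$ of them.

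\emph{Centers near the boundary of a tile.} Give $a\in R$ the \emph{size} $D(a)$, and give $o\in I$ the size $r(o)$. Say that $a$ \emph{needs} $o$ if
\[
\|a-o\|\le3D(a)/\theta\qquad\text{and}\qquad r(o)\ge\theta D(a).
\]
Their sizes then differ by a factor of at most $3/\theta$. Fix $L\ge1$, draw $\zeta$ uniformly from $[0,L)$, and divide the sizes into bands $[2^{\zeta+iL},2^{\zeta+(i+1)L})$ for $i\in\mathbb Z$. Partition the elements of $R\cup I$ in band $i$ by a uniformly shifted grid of side $L\,2^{\zeta+(i+1)L}$. Call the parts \emph{tiles}. The probability that $a$ needs an element outside its tile is at most
\[
\frac{2\log_2(3/\theta)}L+\frac{6d}{\theta L},
\]
which is at most $\theta/(2K)$ for a suitable bounded $L$. Fix a tiling in which this happens to at most $\theta m/2$ centers, and pin them.

At most $\lfloor\theta m\rfloor$ centers are now pinned. We describe offers that we would like the patch move to make.
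\begin{itemize}
\item The \emph{planned closures} are the unpinned centers of $R$.
\item The \emph{planned sites} are the supported elements of $I$, together with every $b(a)$ such that $a$ is a planned closure that needs $b(a)$. For each unsupported planned site, choose one such $a$ as its \emph{host}. Distinct sites get distinct hosts.
\item If a tile contains a planned closure, all its planned closures and sites form a \emph{planned patch}, and one of the closures is chosen as its \emph{leader}. Every other planned site is a planned patch by itself.
\end{itemize}
Within a tile, sizes agree up to bounded factors, and distances are at most a bounded multiple of any size. Planned closures have $\rho(a)\ge D(a)/K_2$, so by packing a tile has a bounded number of them. By Lemma~\ref{lem:compare}(c), the same holds for sites. So every planned patch has at most $q_0$ elements, for a bounded integer $q_0$. By Lemma~\ref{lem:compare}(b), the values $\net(\pi)$ of the planned patches sum to at most $0$.

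We can partition the planned patches into \emph{groups} of at most $2q_0+1$ patches, each with $\sum\net(\pi)\le0$. To see this, add dummy patches of value $1$ until the total is $0$. Order the patches so that all partial sums lie in $[-q_0,q_0]$, by following each nonzero partial sum with a value of the opposite sign. If there are more than $2q_0+1$ patches, two of the first $2q_0+2$ partial sums coincide. Remove the zero-sum segment between them as a group, and repeat. The remainder is the last group. Finally discard the dummies and any empty groups.

The \emph{nominal gain} of a group is the sum of $\cred(x)$ over the gainers with $o(x)$ in the group, minus the sum of $\debt(x)$ over the points with $a(x)$ in the group. Call the group \emph{profitable} if this is at least $\gamma\lambda$, where $\gamma=\eps/(8K)$.

\begin{lemma}\label{lem:many}
The number of profitable groups is $\gtrsim m$.
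\end{lemma}
\begin{proof}
There are at most $2Km$ groups, and by \eqref{eq:nominal} their nominal gains sum to at least $\eps\phi/2$. The unprofitable ones contribute at most $\eps\phi/4$. Since $\cred(x)\le r(x)^2$, the gainers of the profitable groups carry cost at least $\eps\phi/4$. They therefore meet at least $\nu$ cells. By \eqref{eq:cells}, the gainers of one group meet a bounded number of cells. Now use \eqref{eq:spread}.
\end{proof}

The points of a closed center may fall back on centers that belong to other tiles, at much smaller sizes. The next lemma shows that a bounded number of such centers suffice. Call $f\in A$ \emph{firm} if $r(b(f))\ge D(f)/2$. All centers in $A\cap B$ are firm. A firm planned closure $f$ needs $b(f)$, so $b(f)$ is a planned site of its own patch.

\begin{lemma}\label{lem:fallback}
For each planned closure $a$ there is a set $G(a)$ of a bounded number of firm centers with the following property. For each $x\in X_a$ there is $y\in B$ with
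\[
r(y)\le v,\qquad\|x-y\|\le\max\{r,r'\}+2\theta v+2r\,\mathbf 1[x\in Z^-],
\]
such that either $y$ is a planned site in the patch of $a$, or some $f\in G(a)$ has $\|f-y\|\le5\theta v$ and $D(f)\le\theta v$.
\end{lemma}
\begin{proof}
Cover the ball of radius $15D(a)/\theta$ around $a$ by a bounded number of cubes of diameter $\theta D(a)$. From each cube that contains a firm center, put into $G(a)$ one with the smallest value of $D$.

Given $x$, choose $y$ as follows.
\begin{itemize}
\item If $D(a)\le\theta r$, let $y=b(a)$. Then $\|x-y\|\le(1+\theta)r$.
\item Otherwise, if $r<\theta r'$ or $x\in Z^-$, let $y=b(a)$. Then $\|x-y\|\le r+D(a)\le r'+2r$.
\item Otherwise, let $y=o(x)$. Then $\|x-y\|=r'$ and $\|a-y\|\le r+r'\le2r+D(a)\le3D(a)/\theta$.
\end{itemize}
In all cases the two displayed inequalities hold, and $\|a-y\|\le3D(a)/\theta$.

Suppose $r(y)>\theta v$. Then $y\in I$, and $a$ needs $y$ because $v\ge D(a)$. As $a$ is not pinned, $y$ lies in its tile. If $y=b(a)$, then $y$ is planned by definition. In the third case $x\in Z_y\setminus Z^-$, so $y$ is supported and hence planned.

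Suppose instead $r(y)\le\theta v$. Let $a_0\in A$ be nearest to $y$, so that $D(a_0)\le r(y)$. While $a_i$ is not firm, let $a_{i+1}\in A$ be nearest to $b(a_i)$. Then $\|a_{i+1}-a_i\|\le\frac32D(a_i)$ and $D(a_{i+1})<D(a_i)/2$. The sequence ends at a firm center $f'$ with $D(f')\le r(y)$ and $\|f'-y\|\le4r(y)$. As $r(y)\le\|a-y\|$, this center is within $15D(a)/\theta$ of $a$. The element $f\in G(a)$ from its cube has $D(f)\le\theta v$ and $\|f-y\|\le4\theta v+\theta D(a)\le5\theta v$.
\end{proof}

\subsection{Many groups are proposed at once}

From now on, condition on $s_2=1/\theta$, on bounded values of $s_1$ and $s_3$ chosen below, and on a value $M\in[m/3,m]$. By Lemma~\ref{lem:count}(a), these requirements hold with probability $\gtrsim1$. If we regard the marks in $X_a$ as part of the randomness of $a$, then the tokens act independently in steps P1--P3.

A token \emph{touches} a group $\Gamma$ if it makes an offer and at least one of the following holds:
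\begin{itemize}
\item its site lies in $\Nb(o)$ for a planned site $o$ of $\Gamma$;
\item its probe lies within $\rho(a)/3$ of a leader $a$ of $\Gamma$;
\item it belongs to $G(a)$ for a planned closure $a$ of $\Gamma$.
\end{itemize}
Say that $\Gamma$ is \emph{realized} if one can choose a host $x_o\in Z_o$ for each supported site $o$ of $\Gamma$ so that:
\begin{enumerate}[label=(R\arabic*)]
\item The closures of $\Gamma$ offer to close, and those that are not hosts offer no site. The host of each planned site $o$ of $\Gamma$ offers a site within $\theta r(o)$ of $o$.
\item Each of these offers joins the patch named after its leader, or stays alone if it has no leader.
\item No other token touches $\Gamma$.
\end{enumerate}
Each planned patch of a realized group then corresponds to an actual patch with the same value of $\net$. Different groups use different tokens, so they yield different patches.

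\begin{lemma}\label{lem:value}
If $\Gamma$ is realized, its patches receive at least its nominal credits in total, and are charged at most its nominal debits.
\end{lemma}
\begin{proof}
Let $x$ be a gainer with $o=o(x)$ in $\Gamma$. Since $r(o)\le2r$, the nearest offered site $y$ satisfies $\|x-y\|\le r'+2\theta r\le(1-\theta)r$. Thus $r(y)\ge\theta r\ge\theta r(o)/2$ and $\|y-o\|\le2r\le2r(o)/\theta$. So $y\in\Nb(o)$, and by (R3) it belongs to a patch of $\Gamma$. That patch receives at least $\cred(x)$.

Let $x\in X_a$ for a closure $a$ of $\Gamma$, and take $y$ from Lemma~\ref{lem:fallback}. If $y$ is a planned site in the patch of $a$, then $u(x)\le(\|x-y\|+\theta v)^2$. Otherwise consider $f\in G(a)$. If $f$ is not a closure of $\Gamma$, it makes no offer by (R3), and $e(f)=0$. If it is, then its patch contains a site within $\theta r(b(f))\le\theta D(f)$ of $b(f)$, so $e(f)\le2D(f)\le2\theta v$. By \eqref{eq:u}, in all cases
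\[
u(x)\le(1+\theta)\big((\|x-y\|+5\theta v)^2+4\theta v^2\big)\le\max\{r,r'\}^2+O(\theta)v^2+O(rv)\,\mathbf 1[x\in Z^-].
\]
So the debit is at most $\debt(x)$ when the absolute constant $K_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:realize}
For a suitable bounded $s_1$ there is a bounded $H$ such that the following holds with probability $\gtrsim1$. After step P4 there are $\gtrsim m$ disjoint sets of patches, each with a bounded number of offers, and each satisfying
\begin{equation}\label{eq:good}
\sum_\pi\net(\pi)\le0,\qquad\sum_\pi g(\pi)\ge\gamma\lambda,\qquad\min_\pi g(\pi)\ge-H\lambda .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The planned offers are made.} A planned closure $a$ has $\sigma_a\asymp D(a)$ with probability at least $\theta/4$. Indeed, under the first alternative of Lemma~\ref{lem:compare}(d) we have $D(a)\asymp\rho(a)$, and no point of $X_a$ is marked with probability at least $1/2$. Under the second, the probability that exactly one point is marked, and that it lies in $S_a$, is at least $\phi(S_a)/(4\phi(X_a))\ge\theta/4$. A point $x\in Z_o$ has $\sigma_x\asymp r(o)$ and $\|x-o\|\lesssim r(o)$.

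For such a token $z$, it suffices that its coins fall correctly, that its site (if any) lands within $\theta r(o)$ of the planned site $o$, and that its probe lands within $D(a^*)/(3K_2)\le\rho(a^*)/3$ of its leader $a^*$ (if any). These balls have radius $\asymp\sigma_z$ and lie within distance $\lesssim\sigma_z$ of $z$. Fix a bounded $s_1$ for which the sampling cube always contains them. Then a closure meets (R1) and (R2) with probability $\gtrsim1$, and a chosen host $x\in Z_o$ meets them with probability $\gtrsim p_x$. For supported $o$,
\begin{equation}\label{eq:hosts}
\sum_{x\in Z_o}p_x\ge\tfrac12\min\{1,M\phi(Z_o)/\phi\}\ge\theta^2/(6K).
\end{equation}

\emph{Few centers interfere.} Let $\tau_z(\Gamma)\le1/2$ be the probability that token $z$ touches $\Gamma$. We claim that $\sum_{a\in A}\tau_a(\Gamma)$ is bounded. The leaders and the sets $G(a)$ contribute a bounded amount. Let $S$ be one of the boundedly many regions in the definition of touching. Put $t=r(o)$ if $S=\Nb(o)$, and $t=\rho(a^*)$ if $S$ is the ball around a leader $a^*$. Then $S$ has diameter $\lesssim t$, and every center that is not a leader is at distance $\gtrsim t$ from $S$. A center $a$ with $\dist(a,S)\in[h,2h)$ can reach $S$ only when $\sigma_a\gtrsim h$. So its site or probe lands in $S$ with probability $\lesssim(t/h)^d$. Since $\sigma_a\le\sqrt d\,\rho(a)$, this probability is zero unless $\rho(a)\gtrsim h$, and by packing only a bounded number of such centers exist. Summing over powers of two $h\gtrsim t$ proves the claim.

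\emph{Few points interfere, for most groups.} By \eqref{eq:cells} and Lemma~\ref{lem:compare}(c), a site lies in $\Nb(o)$ for a bounded number of $o\in I$. A probe lies in the ball of at most one leader. Hence
\[
\sum_\Gamma\sum_{x\in X}\tau_x(\Gamma)\lesssim\sum_{x\in X}p_x\le m .
\]
The nominal debits of all groups sum to at most $2\lambda m$ by \eqref{eq:nominal}. By Lemma~\ref{lem:many} and Markov's inequality, there are a bounded $H$ and a family of $N_0\gtrsim m$ profitable groups, each with nominal debits at most $H\lambda$ and with $\sum_z\tau_z(\Gamma)\le H$ over all tokens.

\emph{Combining the estimates.} Fix $\Gamma$ in this family. The events (R1)--(R3) for different choices of hosts are disjoint, because the sets $Z_o$ are disjoint and a host satisfying (R1) touches $\Gamma$. By independence, \eqref{eq:hosts} and $1-\tau_z\ge4^{-\tau_z}$,
\[
\Pr[\Gamma\text{ is realized}]\ \gtrsim\ 4^{-H}\prod_{\text{supported }o\text{ in }\Gamma}\ \sum_{x\in Z_o}p_x\ \gtrsim\ 1 .
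\]
Let $p_0\gtrsim1$ be a common lower bound. The number of realized groups in the family is at most $N_0$ and has mean at least $p_0N_0$. So it is at least $p_0N_0/2$ with probability at least $p_0/2$. Lemma~\ref{lem:value} gives \eqref{eq:good}.
\end{proof}

\subsection{Random teams collect the gain}

\begin{proof}[Proof of Proposition~\ref{prop:core}(b)]
Condition on an outcome of P1--P4 as in Lemma~\ref{lem:realize}, and let $q$ be the bound on the number of offers in each set. Choose the bounded integer $s=s_3$ so that
\[
s\ge\max\{q,H+1\},\qquad s\gamma/3\ge q+1,\qquad s^2\ge q(sH+1)+1 .
\]
To a patch in one of the sets, assign $w(\pi)=\min\{s^2,\lfloor sMg(\pi)/\phi\rfloor\}$. Then $w(\pi)\ge-sH-1\ge-s^2$, so the patch is admitted if it draws this bid and some $i\le s$. The values $w(\pi)$ in each set sum to at least $1$. Indeed, the sum is at least $s^2-q(sH+1)$ if one of them equals $s^2$, and at least $s\gamma/3-q$ otherwise.

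Number the patches within each set. The list of pairs $(\net(\pi_i),w(\pi_i))$ has a bounded number of possible values. So $\gtrsim m$ of the sets share one list $((j_i,w_i))_i$, which satisfies $\sum j_i\le0$ and $\sum w_i\ge1$.

Fix a bucket. The $i$-th patch of each of these sets enters it with type $(j_i,w_i,i)$ with probability $\gtrsim1/M$, independently over all patches. As $M\le m$, with probability $\gtrsim1$ all these types are present in the bucket. The number of possible types is bounded. So with a further probability $\gtrsim1$, the team consists of exactly one patch of each of these types.

These need not be the planned patches, but the admission test makes this irrelevant. The team has a bounded number of offers, at least as many closing centers as sites, and total gain at least $\phi/(sM)$. With probability $\gtrsim1$ its tickets match the sites to distinct closing centers, and it is executed.

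Every executed team has positive gain. By Lemma~\ref{lem:cert} and linearity of expectation over the $M$ buckets, the expected improvement is $\gtrsim M\cdot\phi/(sM)\gtrsim\phi$. All events on which we conditioned have probability $\gtrsim1$ and improvements are nonnegative, so this completes the proof.
\end{proof}

\section{Single-Step Training Suffices}\label{app:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Given the earlier stages, the tasks and noise of stage $t$ are independent and identically distributed. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, at every stage and for every $F\in\mathcal H$ the empirical and expected relative gains differ by at most $c\delta/8$. Fix such a training run.

Let $C^{(t)}$ be the centers of a new task after $t$ learned blocks, and suppose that
\[
\Pr[\Ls(C^{(T)})>(1+\eps)\OPT]>\delta .
\]
Costs never increase, so the same holds for every earlier $C^{(t)}$. By Theorem~\ref{thm:main}, the expected relative gain of $F^\star$ is then at least $c\delta$ at every stage. The expected relative gain of $F_t$ is therefore at least
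\[
\tfrac12\cdot\tfrac78c\delta-\tfrac18c\delta>\tfrac14c\delta .
\]
Since $\ln(1-z)\le-z$, the potential $\E\ln(\Ls(C^{(t)})/\OPT)$ falls by more than $c\delta/4$ at each stage. It is nonnegative and starts at a value of at most $\Lambda$. This contradicts $T\ge4\Lambda/(c\delta)$.
\end{proof}

\end{document}
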